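# The Exact Cost of a Noise Schedule: Minimax Noise Allocation for Diffusion Training beyond the Convex Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a poor choice of training noise levels cost, and which choice is best? Existing answers rely on local convexity and on decoupling between noise levels. We solve the problem in the minimax sense, with the exact constant, for arbitrary finite classes of denoisers. A class of $M$ denoisers is accessed through network evaluations and trained for $K$ steps, with signal-to-noise ratios $\gamma$ drawn from a density $m$. Among data distributions with a given denoising-error curve, we prove that the minimax Kullback–Leibler error of the generated distribution is asymptotically

$$
\sqrt{\frac{\log M}{K}\int\frac{-\mathrm{mmse}'(\gamma)}{m(\gamma)}\,d\gamma}.
$$

The optimal density is therefore proportional to $\sqrt{-\mathrm{mmse}'}$, and no schedule adapted during training improves on it. The upper bound comes from a non-asymptotic oracle inequality that needs only a finite second moment. The lower bound covers every loss function, optimizer and sampler in the evaluation model. It follows that the square-root entropy rule is exactly optimal when diffusion time is measured by $\log\mathrm{MMSE}$, and in no other clock up to affine changes.

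## 1 Introduction

Each step of diffusion training corrupts one example at one noise level and evaluates the network on the result [1, 2]. The distribution of these noise levels strongly affects training efficiency, and it is usually tuned by hand [3, 4].

Ambrogioni et al. [5] posed its choice as a statistical design problem. For a well-specified model linearized around its optimum, they proved that some optimal schedule is atomic. They then assumed that different noise levels use orthogonal features and that features decouple from residuals, and obtained a sampling density proportional to the square root of the entropy rate. They left open what happens beyond frozen features and averaged SGD. Their rule also changes when time is reparameterized.

We determine the cost of a schedule without these assumptions. The only information we keep about the data is its MMSE curve, which is equivalent to its entropy rate, and we ask for the best guarantee that holds for every architecture of a given size.

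### 1.1 Contributions

**The exact risk of a schedule.** Theorem 4.1 gives the asymptotic minimax error of every continuous positive schedule, including the leading constant. The constant matters, since the speedups reported in [5] are factors below three.

**An oracle inequality for arbitrary denoisers.** Theorem 5.1 bounds the KL error obtained from the ordinary squared denoising loss. It assumes no convexity, boundedness, smoothness or well-specification, and it does not involve the dimension.

**A matching lower bound.** Proposition 6.1 constructs problems on which no method does better. It applies to methods that adapt the schedule online, store all the data, and see the output of every parameter setting at each evaluation.

**The optimal schedule.** In any time coordinate $t$, the optimum is

$$
m^*(t)\;\propto\;\sqrt{\dot{\mathrm{Ent}}[x_0\mid x_t]\cdot\tfrac{d}{dt}\log\mathrm{MMSE}(t)} .
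$$

Another schedule $\mu$ needs $1+\chi^2(\mu^*\|\mu)$ times as many steps for the same guarantee.

## 2 Related Work

Likelihood weighting and importance sampling of noise levels were developed in [3, 6, 7]. Raya et al. [8] allocate training effort by an online estimate of the entropy rate. The closest work is [5], whose objective is the $1/K$ coefficient of the error of one fixed model. Our guarantee is uniform over models, and its order is $K^{-1/2}$.

Sample complexity bounds for general denoiser classes appear in [9, 10, 11]. They either depend polynomially on the dimension or require regularity of the class, and they do not identify an optimal schedule. Minimax rates over smoothness classes [12] and parametric efficiency [13] count data points rather than network evaluations.

On the sampling side, Aghapour, Bayraktar and Zhang [14] express the discretization error as the gap between a Riemann sum and the integral of the MMSE; see also [6]. Wainwright [15] controls this error through the derivative of the MMSE and optimizes the step sizes. Our functional and its square-root minimizer are natural in that setting, and we claim no novelty for them as discretization rules. What is new is that they give the exact limit of *training*.

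The upper bound uses the progressive mixture rule of Barron, Catoni and Yang [16, 17]. The lower bound uses the all-or-nothing transition of sparse signals in Gaussian noise [18]. Hiding information in a narrow range of noise levels, by means of an approximate score oracle, is an idea that Xun and Price [19] used for sampling lower bounds. The sharp constant needs a further ingredient: denoisers that disclose a hidden label only partially.

## 3 Generative diffusion models

Let $X\sim P$ be a centered vector in $\mathbb R^d$ with finite second moment. We index noise by the signal-to-noise ratio $\gamma\in[0,\Gamma]$ and set

$$
Y_\gamma=\gamma X+W_\gamma ,
$$

where $W$ is an independent Brownian motion. Then $Y_\gamma/\gamma$ is the usual noisy sample with noise variance $1/\gamma$. The process $Y$ is Markov, and $Y_\gamma$ is sufficient for $X$ given the path up to $\gamma$. The goal is to sample from the law $P_\Gamma$ of $Y_\Gamma$.

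Write $f^*(\gamma,y)=\mathbb E[X\mid Y_\gamma=y]$ and $\mathrm{mmse}_P(\gamma)=\mathbb E\|X-f^*(\gamma,Y_\gamma)\|^2$. The MMSE is nonincreasing, so $\nu_P=-d\,\mathrm{mmse}_P$ is a finite measure. The I-MMSE identity [20] states that

$$
I(X;Y_\gamma)=\frac12\int_0^\gamma \mathrm{mmse}_P . \tag{1}
$$

A *denoiser* is any measurable map $f:[0,\Gamma]\times\mathbb R^d\to\mathbb R^d$. Its ELBO-weighted prediction error is

$$
\mathcal E_P(f)=\frac12\int_0^\Gamma\mathbb E\|f(\gamma,Y_\gamma)-f^*(\gamma,Y_\gamma)\|^2\,d\gamma .
$$

An architecture is a list $\mathcal F=(f^1,\dots,f^M)$ of denoisers. For a network with finite-precision weights, $\log_2M$ is the number of parameter bits. Parameters may be shared across noise levels in any way.

## 4 Training schedules and minimax risk

### 4.1 The training protocol

A *call* at $(\gamma,y)$ returns $f^1(\gamma,y),\dots,f^M(\gamma,y)$, and hence the whole loss landscape at that input. A *method* has no other access to $\mathcal F$. It has unlimited computation and works in two phases.

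1. **Training.** For $k=1,\dots,K$, it chooses $\gamma_k$ using its past observations and its own randomness. It then receives a fresh $X_k\sim P$ and $Y^{(k)}=\gamma_kX_k+\sqrt{\gamma_k}Z_k$, with fresh standard Gaussian noise $Z_k$, and makes a call at $(\gamma_k,Y^{(k)})$.
2. **Sampling.** It produces a point $\hat Y$, using the entire training record and at most $T$ further calls at inputs of its choice.

Let $\hat Q$ be the law of $\hat Y$ given the training record. The risk is $\mathbb E\,\mathrm{KL}(P_\Gamma\|\hat Q)$, the excess negative log-likelihood.

The method *uses the schedule* $\mu$ if the $\gamma_k$ are drawn independently from $\mu$. A schedule is *regular* if it has a continuous positive density $m$ on $[0,\Gamma]$.

### 4.2 Optimal noise allocation

Fix a profile $v\in C^1[0,\Gamma]$ with $v\ge0$ and $g:=-v'>0$. We consider data whose MMSE curve is close to $sv$, where the scale $s\ge1$ plays the role of an effective dimension. The numbers $s,M,T$ may depend on $K$. The method knows them, as well as $v$ and $d$. Put

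$$
R=\sqrt{\frac{s\log M}{K}},\qquad N=\frac sR .
$$

These will be the orders of the error and of the number of sampling steps.

**Assumption A (Asymptotic regime).** As $K\to\infty$,

$$
\log(sK)=o(N),\qquad N=o(T),\qquad T(R+\log N)=o(\log M).
$$

The last condition prevents the method from retraining while it generates a sample. With $T=\lceil N\log N\rceil$, the assumption holds in both of the following cases:

- $s=1$ and $\log M\asymp K^\alpha$ with $1/3<\alpha<1$. Here the error tends to zero.
- $\log M\asymp K$ and $s=K^\alpha$ with $0<\alpha<1$. Here the number of steps per parameter is bounded and the data are high-dimensional.

For $\eta>0$, let $\mathcal C_\eta$ be the set of problems $(P,\mathcal F)$, in any dimension and with $M$ denoisers, such that

$$
\sup_{\gamma\le\Gamma}\bigl|s^{-1}\mathrm{mmse}_P(\gamma)-v(\gamma)\bigr|\le\eta,
\qquad \min_{f\in\mathcal F}\mathcal E_P(f)\le\eta R .
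$$

The second condition makes the approximation error negligible, so that the risk measures training alone. Define

$$
\mathcal R(\mu)=\lim_{\eta\downarrow0}\ \liminf_{K\to\infty}\ \frac1R\ \inf_{\text{methods using }\mu}\ \sup_{(P,\mathcal F)\in\mathcal C_\eta}\mathbb E\,\mathrm{KL}(P_\Gamma\|\hat Q).
$$

Define $\mathcal R_{\mathrm{ad}}$ in the same way, with the infimum over all methods.

**Theorem 4.1 (Exact minimax noise allocation).** *Under Assumption A the following statements hold. They remain true with $\limsup$ in place of $\liminf$.*

*(a) For every regular schedule,*

$$
\mathcal R(\mu)=\sqrt{\mathcal J(\mu)},\qquad \mathcal J(\mu):=\int_0^\Gamma\frac{g(\gamma)}{m(\gamma)}\,d\gamma .
$$

*(b) $\mathcal R_{\mathrm{ad}}=\int_0^\Gamma\sqrt g$. The only regular schedule attaining this value is $\mu^*$, with density $m^*\propto\sqrt g$.*

*(c) If $\mu$ is a fixed schedule with finite support, then $\mathcal R(\mu)=\infty$.*

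## 5 Finite-sample scaling of the generation error

Fix a regular schedule $\mu$ and an integer $L\ge1$. Let $U(\gamma)=\mu([0,\gamma])$, and define

$$
\Delta(\gamma)=U^{-1}\bigl(\min\{U(\gamma)+1/L,\,1\}\bigr)-\gamma,
\qquad
\kappa_L=\max_{\gamma\le\gamma'\le\gamma+\Delta(\gamma)}\frac{m(\gamma)}{m(\gamma')} .
$$

Then $\kappa_L\to1$ as $L\to\infty$, and $L\Delta(\gamma)m(\gamma)\le\kappa_L$.

**Training.** Draw the $\gamma_k$ from $\mu$ and use the loss

$$
\ell_k(f)=\tfrac12\Delta(\gamma_k)\,\|X_k-f(\gamma_k,Y^{(k)})\|^2 .
$$

Since $\Delta\approx1/(Lm)$, this is essentially the importance-weighted ELBO. Form the distributions on $\mathcal F$

$$
\Pi_k(f)\propto\exp\Bigl(-\sum_{k'\le k}\ell_{k'}(f)\Bigr),\qquad \bar\Pi=\frac1K\sum_{k=0}^{K-1}\Pi_k .
$$

**Sampling.** Draw $V$ uniformly from $[0,1)$. Set $\tau_i=U^{-1}((V+i)/L)$ for $0\le i<L$, and $\tau_L=\Gamma$. Start from $\hat Y_0\sim\mathcal N(0,\tau_0I)$ and iterate

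$$
\hat Y_{i+1}=\hat Y_i+\Delta(\tau_i)f_i(\tau_i,\hat Y_i)+\sqrt{\Delta(\tau_i)}\,Z_i' ,
$$

with independent $f_i\sim\bar\Pi$ and $Z_i'\sim\mathcal N(0,I)$. Output $\hat Y_L$. This is the Euler sampler on the quantiles of $\mu$, and it makes $L$ calls.

**Theorem 5.1 (Oracle inequality).** *Let $\mathcal J_P(\mu)=\int m^{-1}d\nu_P$. For every centered $P$ with finite second moment and every $\mathcal F$,*

$$
\mathbb E\,\mathrm{KL}(P_\Gamma\|\hat Q)\le\kappa_L\Bigl(\min_{f\in\mathcal F}\mathcal E_P(f)+\frac{\mathcal J_P(\mu)}{4L}\Bigr)+\frac{L\log M}{K}. \tag{2}
$$

*Proof.* For a distribution $\Pi$ on $\mathcal F$, put

$$
\Psi_\gamma(\Pi)=-\mathbb E\log\sum_f\Pi(f)\exp\bigl(-\tfrac12\Delta(\gamma)\|X-f(\gamma,Y_\gamma)\|^2\bigr).
$$

This quantity is nonnegative and convex in $\Pi$.

**Step 1 – One transition.** Write $\Delta=\Delta(\gamma)$ and $D=Y_{\gamma+\Delta}-Y_\gamma=\Delta X+\sqrt\Delta Z$. Let $p(D\mid X)$ and $p(D\mid Y_\gamma)$ be its conditional densities. Let $q_f(D\mid Y_\gamma)$ be the density of $\mathcal N(\Delta f(\gamma,Y_\gamma),\Delta I)$, and $q_\Pi=\sum_f\Pi(f)q_f$. Then

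$$
\frac{q_\Pi(D\mid Y_\gamma)}{p(D\mid X)}=\sum_f\Pi(f)\exp\Bigl(\sqrt\Delta\,\langle f-X,Z\rangle-\tfrac\Delta2\|f-X\|^2\Bigr).
$$

The logarithm of the right side is convex in $Z$, and $Z$ is centered and independent of $(X,Y_\gamma)$. By Jensen's inequality its expectation is at least $-\Psi_\gamma(\Pi)$. Therefore

$$
\mathbb E\log\frac{p(D\mid Y_\gamma)}{q_\Pi(D\mid Y_\gamma)}
\le\Psi_\gamma(\Pi)-I(X;D\mid Y_\gamma)
=\Psi_\gamma(\Pi)-\frac12\int_\gamma^{\gamma+\Delta}\mathrm{mmse}_P ,
$$

where the equality uses sufficiency and (1).

The initialization is the same computation on $[0,\tau_0]$ with $f=0$. It costs at most $\frac12\tau_0\,\mathrm{mmse}_P(0)-\frac12\int_0^{\tau_0}\mathrm{mmse}_P$, because $X$ is centered.

Now apply the chain rule for each fixed $V$, then data processing, then convexity of KL to average over $V$. Since $\mathbb E\sum_{i<L}F(\tau_i)=L\int F\,d\mu$ for every $F\ge0$, we obtain

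$$
\mathrm{KL}(P_\Gamma\|\hat Q)\le\tfrac12\mathbb E[\tau_0]\,\mathrm{mmse}_P(0)+L\int\Psi_\gamma(\bar\Pi)\,d\mu(\gamma)-\frac12\int_0^\Gamma\mathrm{mmse}_P . \tag{3}
$$

**Step 2 – Telescoping.** For every $f\in\mathcal F$,

$$
-\sum_{k=1}^K\log\sum_{f'}\Pi_{k-1}(f')e^{-\ell_k(f')}
=-\log\frac1M\sum_{f'}e^{-\sum_k\ell_k(f')}\le\sum_{k=1}^K\ell_k(f)+\log M .
$$

The $k$-th observation is independent of $\Pi_{k-1}$. Taking expectations and using convexity of $\Psi_\gamma$ gives

$$
L\,\mathbb E\int\Psi_\gamma(\bar\Pi)\,d\mu\le L\,\mathbb E\ell_1(f)+\frac{L\log M}K
\le\kappa_L\mathcal E_P(f)+\frac L2\int\Delta\,\mathrm{mmse}_P\,d\mu+\frac{L\log M}K . \tag{4}
$$

The last inequality uses $\mathbb E\|X-f\|^2=\mathbb E\|f-f^*\|^2+\mathrm{mmse}_P$.

**Step 3 – The Riemann sum.** Substitute (4) into (3). The MMSE terms add up to half the expected gap between the left Riemann sum of $\mathrm{mmse}_P$ on the grid $0,\tau_0,\dots,\tau_L$ and its integral. By Fubini's theorem this gap equals $\int(\gamma^+-\gamma)\,d\nu_P(\gamma)$, where $\gamma^+$ is the next grid point after $\gamma$.

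The mass $\mu([\gamma,\gamma^+])$ is stochastically dominated by a uniform variable on $[0,1/L]$. Hence $\mathbb E[\gamma^+-\gamma]\le\kappa_L/(2Lm(\gamma))$, and the MMSE terms total at most $\kappa_L\mathcal J_P(\mu)/(4L)$. ∎

For example, take $m\propto1/(1+\gamma)$. Then $\kappa_L=(1+\Gamma)^{1/L}$, and integration by parts gives

$$
\mathcal J_P(\mu)\le\log(1+\Gamma)\bigl(\mathbb E\|X\|^2+2I(X;Y_\Gamma)\bigr).
$$

The ensemble $\bar\Pi$ gives the KL bound with the sharp constant. A single trained network obeys the same law, up to a constant, in the squared Hellinger distance $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

**Proposition 5.2 (Loss minimization).** *If the sampler uses one minimizer $\hat f$ of $\sum_k\ell_k$ at every step, then $\mathbb EH^2(P_\Gamma,\hat Q)$ is at most a universal constant times the right side of (2).*

The proof is in Appendix B.

## 6 A matching lower bound

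**Proposition 6.1.** *Let Assumption A hold. Let $\varphi\in C^1[0,\Gamma]$ be positive and let $0<c_0<1$. Suppose that a sequence of methods satisfies*

$$
\frac1K\sum_{k=1}^Kg(\gamma_k)\varphi(\gamma_k)^2\le c_0 \tag{5}
$$

*with probability tending to one, uniformly over problems. Then for every $\eta>0$,*

$$
\liminf_{K\to\infty}\frac1R\sup_{\mathcal C_\eta}\mathbb E\,\mathrm{KL}(P_\Gamma\|\hat Q)\ge\int_0^\Gamma g\varphi .
$$

The data will consist of rare spikes, each carrying an $n$-bit label. As $\gamma$ grows, a spike passes quickly from invisible to obvious, and a denoiser needs the label only during this passage. The number of bits it needs falls linearly from $n$ to $0$ along the way. A training step that hits the passage therefore tests about $n/2$ bits, whereas a sampler that does not know the label loses all $n$.

### 6.1 Sparse data with hidden labels

Fix an integer $j\ge2$ and $\zeta\in(0,\Gamma/2)$. Put $n=j^2$, $A=2^n$ and $I_\zeta=[\zeta,\Gamma-\zeta]$. Constants $c,C>0$ and asymptotic symbols may depend on $v,\varphi,\Gamma,c_0,j,\zeta$. They are uniform in everything else.

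**The data.** Define

$$
a(\rho)=\frac{N\log A}{\varphi(\rho)},\qquad q(\rho)=e^{-\rho\,a(\rho)/2}.
$$

Starting from $\rho_1=\zeta$, define $\rho_{i+1}$ by $s\int_{\rho_i}^{\rho_{i+1}}g=q(\rho_i)a(\rho_i)$, for as long as $\rho_i\in I_\zeta$. Each index $i$ with $\rho_i\in I_\zeta$ is a *block*, with parameters $a_i=a(\rho_i)$ and $q_i=q(\rho_i)$.

We have $e^{-CN}\le q_i\le e^{-cN}$, and there are at most $e^{CN}$ blocks. For every interval $I$,

$$
\sum_{\rho_i\in I}q_ia_i=s\int_{I\cap I_\zeta}g+O(e^{-cN}). \tag{6}
$$

In particular,

$$
\bar q:=\sum_iq_i=(1+o(1))\frac R{\log A}\int_{I_\zeta}g\varphi . \tag{7}
$$

Block $i$ has $A$ coordinates $(i,z)$, indexed by $z\in\{0,1\}^n$. A *labeling* $w$ assigns a string $w_i\in\{0,1\}^n$ to each block. Under $P_w$ the blocks are independent. With probability $q_i$, block $i$ has a *spike*: coordinate $(i,w_i)$ equals $\pm\sqrt{a_i}$ with a fair sign. All other entries are zero.

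We also append independent centered Gaussian coordinates, each with variance at most $1/N$, and with total variance $sv(\Gamma)$. They do not depend on $w$.

**The scalar channel.** Fix $i$ and $\gamma$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of one noisy coordinate without and with a spike. Define

$$
r_i(y)=q_i\frac{d\mathbb P_1}{d\mathbb P_0}(y)=q_ie^{-a_i\gamma/2}\cosh(\sqrt{a_i}\,y),\qquad \lambda_i(y)=\lfloor\log_2r_i(y)\rfloor .
$$

We call $\lambda_i$ the *level* of the coordinate, and say that the coordinate is *lit* if $r_i\ge1$. The Bayes denoiser vanishes on $(i,z)$ for $z\ne w_i$. On $(i,w_i)$ it equals

$$
b_i(y)=\sqrt{a_i}\,\tanh(\sqrt{a_i}\,y)\,\frac{r_i(y)}{1-q_i+r_i(y)} .
$$

Under $\mathbb P_1$ we can write $\sqrt{a_i}\,y=\pm(a_i\gamma+\sqrt{a_i\gamma}\,G)$ with $G$ standard normal. Hence

$$
\log r_i=\tfrac12a_i(\gamma-\rho_i)+O(1+\sqrt N|G|). \tag{8}
$$

Markov's inequality gives $\mathbb P_0(r_i\ge1)\le q_i$. So at any $\gamma$, the number of lit coordinates of $Y_\gamma$ is a sum of independent indicators with mean at most $(A+1)\bar q$. Set $h=\lceil6(A+1)\bar q+2\log_2N\rceil$. Chernoff's bound gives

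$$
\mathbb P(\text{at least }h\text{ coordinates of }Y_\gamma\text{ are lit})\le2^{-h}\le N^{-2}. \tag{9}
$$

By Assumption A, both $Th$ and $Nh$ are $o(\log M)$.

**The denoisers.** Define the prefix length

$$
\beta(\lambda)=\begin{cases}n,&0\le\lambda\le j,\\ n+j-\lambda,&j<\lambda\le n+j,\\0,&\text{otherwise},\end{cases}
\qquad\text{so that}\quad\sum_\lambda\beta(\lambda)=\frac{n^2}2\Bigl(1+\frac1j\Bigr)^2 .
$$

The denoiser $f_w$ is exact on the Gaussian coordinates. If more than $h$ block coordinates of its input are lit, it outputs zero on all blocks. Otherwise its output on $(i,z)$ is $b_i(y_{i,z})$ if that coordinate is lit and $z$ agrees with $w_i$ in the first $\beta(\lambda_i(y_{i,z}))$ bits, and zero if not.

The next two lemmas are proved in Appendix A.

**Lemma 6.2 (Equidistribution of levels).** *Let $F:\mathbb Z\to[0,\infty)$ be fixed, with $F(\lambda)=O(2^{-|\lambda|})$. Uniformly in $\gamma\in[0,\Gamma]$,*

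$$
\sum_iq_i\,\mathbb E_1F(\lambda_i)\le\frac{(2\log2)\,s\,g(\gamma)}{a(\gamma)^2}\Bigl(\sum_\lambda F(\lambda)+o(1)\Bigr).
$$

**Lemma 6.3 (Admissibility).** *There is a constant $C_0$, depending only on $v,\varphi,\Gamma$, such that for all $w$,*

$$
\sup_\gamma\bigl|s^{-1}\mathrm{mmse}_{P_w}(\gamma)-v(\gamma)\bigr|\le2\zeta\max g+o(1),
\qquad\mathcal E_{P_w}(f_w)\le\Bigl(\frac{C_0}n+o(1)\Bigr)R .
$$

### 6.2 Proof of Proposition 6.1

Draw independent uniform labelings $w^1,\dots,w^M$ and an independent uniform index $\theta\in\{1,\dots,M\}$. The problem is

$$
\mathcal F=(f_{w^1},\dots,f_{w^M}),\qquad P=P_{w^\theta}.
$$

Take $j$ large and $\zeta$ small. By Lemma 6.3, every realization then lies in $\mathcal C_\eta$ for large $K$, so it suffices to bound the average risk. We also take $j$ large enough that $c_0(1+1/j)^2=1-3\xi$ with $\xi>0$.

Let $\mathcal O$ be the set of blocks that have a spike in some training example. Let $\omega$ collect:

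- which blocks spike in each example, the signs of the spikes, and the Gaussian coordinates;
- the noise vectors $Z_k$ and all internal randomness of the method;
- the true labels $w_i^\theta$ for $i\in\mathcal O$;
- all labels $w_i^u$, $u\le M$, for $i\notin\mathcal O$.

Then $\omega$ determines the training examples and is independent of $\theta$. For $i\in\mathcal O$ and each bit position $l\le n$, define the *column*

$$
c_{i,l}=\bigl(\mathbf 1\{w^u_{i,l}=w^\theta_{i,l}\}\bigr)_{u\le M}.
$$

Given $(\omega,\theta)$, the columns are i.i.d. In each of them, entry $\theta$ equals one and the other entries are independent fair bits.

A call can be answered from $\omega$ by *reading*, for each lit coordinate in a block $i\in\mathcal O$, the first $\beta(\lambda_i)$ columns of that block. Nothing is read if more than $h$ coordinates are lit. So each call reads at most $hn$ columns.

**Step 1 – Training reads few columns.** Let $B_k$ be the sum of $\beta(\lambda_i)$ over the coordinates of $Y^{(k)}$ at which $X_k$ has a spike. Given the problem, the past and $\gamma_k$, it is a sum of independent terms in $[0,n]$. By Lemma 6.2 and the identity $s/N^2=(\log M)/K$, its conditional mean is at most

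$$
\frac{\log_2M}K\,g(\gamma_k)\varphi(\gamma_k)^2\bigl((1+1/j)^2+o(1)\bigr).
$$

Its conditional variance is at most $n$ times its conditional mean. The sum of the conditionally centered $B_k$ is thus a martingale with variance $O(\log M)$. By Chebyshev's inequality and (5), $\sum_kB_k\le(1-2\xi)\log_2M$ with probability $1-o(1)$.

Any other read during training needs a lit coordinate without a spike, in a block of $\mathcal O$. Given the problem and all clean examples, the expected number of these is at most $KA\sum_{i\in\mathcal O}q_i$. Moreover,

$$
\mathbb E\sum_{i\in\mathcal O}q_i\le K\sum_iq_i^2\le K\bar q\,e^{-cN}. \tag{10}
$$

Since $\log(sK)=o(N)$, with probability $1-o(1)$ there is no such coordinate. Hence the event

$$
\mathcal G=\{\text{training reads at most }(1-2\xi)\log_2M\text{ distinct columns}\}
$$

has probability $1-o(1)$.

**Step 2 – Many denoisers survive.** Put $B=\lfloor(1-\xi)\log_2M\rfloor$. Run training and then sampling, and abort if more than $B$ distinct columns are needed. Sampling reads at most $Thn=o(\log M)$ columns, so for large $K$ there is no abort on $\mathcal G$. If fewer than $B$ columns are read, append independent dummy columns with the same conditional law. Let $\mathbf c$ be the resulting sequence of $B$ columns.

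The choice of the next column depends only on $\omega$ and the columns already read. Given $(\omega,\theta)$, the columns in $\mathbf c$ are therefore i.i.d., with a law depending only on $\theta$. So $(\theta,\mathbf c)$ is independent of $\omega$.

Let $S$ be the set of indices at which all $B$ columns equal one. The likelihood of $\mathbf c$ given $\theta=u$ is $2^{-(M-1)B}\mathbf 1\{u\in S\}$. Consequently,

$$
\text{given }(\omega,\mathbf c),\ \theta\text{ is uniform on }S. \tag{11}
$$

Also $|S|-1$ is binomial with mean $(M-1)2^{-B}\ge M^\xi/2$. Thus $|S|\ge M^\xi/4$ except with probability at most $e^{-M^\xi/16}$.

The event $\mathcal G$, and the output $\hat Y$ on this event, are functions of $(\omega,\mathbf c)$.

**Step 3 – A test that the data pass.** For a point $y$, let $\mathcal D(y)$ be the set of blocks outside $\mathcal O$ that have a lit coordinate at $\gamma=\Gamma$. Let $z_i(y)$ index the first lit coordinate in block $i$. Define

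$$
\psi(y)=\mathbf 1\{|\mathcal D(y)|\le h\}\sum_{i\in\mathcal D(y)}\bigl(\mathbf 1\{z_i(y)=w^\theta_i\}\log A-\log4\bigr).
$$

Since $\Gamma-\rho_i\ge\zeta$, equation (8) shows that $r_i\to\infty$ in $\mathbb P_1$-probability. Under $P_\Gamma$, the coordinate $(i,w_i^\theta)$ is therefore lit with probability at least $(1-o(1))q_i$. Each other coordinate of the block is lit with probability

$$
\mathbb P_0(r_i\ge1)=q_i\,\mathbb E_1[r_i^{-1};r_i\ge1]=o(q_i).
$$

By independence of the blocks and (9), the factor $\mathbf 1\{|\mathcal D|\le h\}$ changes the mean by $O(\bar qN^{-2})$. It follows that

$$
\int\psi\,dP_\Gamma\ge\log(A/4)\sum_{i\notin\mathcal O}q_i-o(\bar q). \tag{12}
$$

**Step 4 – The sampler fails the test.** A *pattern* is a set $\mathcal D$ of between $1$ and $h$ blocks outside $\mathcal O$, together with strings $(z_i)_{i\in\mathcal D}$. There are at most $e^{CNh}$ patterns. To each we associate the average

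$$
\frac1{|S|}\sum_{u\in S}\ \prod_{i\in\mathcal D}\tfrac14A^{\mathbf 1\{w_i^u=z_i\}} . \tag{13}
$$

Because $S$ is independent of $\omega$, the summands are i.i.d. given $(S,\mathcal O)$. They lie in $[0,A^h]$ and have mean at most $1/2$. By Hoeffding's inequality and a union bound, (13) is at most one for all patterns simultaneously, except with probability

$$
\pi\le e^{-M^\xi/16}+\exp\Bigl(CNh-\frac{M^\xi}{8A^{2h}}\Bigr).
$$

Since $Nh=o(\log M)$, we have $A^h\pi\le\exp(-M^{\xi/2})$ for large $K$. This is $o(1/N)$, and hence $o(R)$.

On $\mathcal G$, statement (11) shows that $\mathbb E[e^{\psi(\hat Y)}\mid\omega,\mathbf c]$ equals (13) for the pattern of $\hat Y$. If $\mathcal D(\hat Y)$ is empty or has more than $h$ elements, it equals one. Therefore

$$
\mathbb E\bigl[\mathbf 1_{\mathcal G}\bigl(e^{\psi(\hat Y)}-1\bigr)\bigr]\le A^h\pi=o(R). \tag{14}
$$

**Step 5 – Conclusion.** The function $\psi$ is bounded, and it is determined by the problem and the training record. The Donsker–Varadhan inequality and $\log x\le x-1$ give

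$$
\mathrm{KL}(P_\Gamma\|\hat Q)\ge\int\psi\,dP_\Gamma-\int(e^\psi-1)\,d\hat Q .
$$

Multiply by $\mathbf 1_{\mathcal G}$ and take expectations. By (7), (10), (12) and (14),

$$
\mathbb E\,\mathrm{KL}(P_\Gamma\|\hat Q)\ge(1-o(1))\,\bar q\log(A/4)=\Bigl(1-\frac2n-o(1)\Bigr)R\int_{I_\zeta}g\varphi .
$$

Let $K\to\infty$, and then let $j\to\infty$ and $\zeta\to0$. ∎

### 6.3 Proof of Theorem 4.1

*Upper bound in (a).* Approximate $1/m$ uniformly by a $C^1$ function and integrate by parts. This shows that $\mathcal J_P(\mu)\le s(\mathcal J(\mu)+\epsilon_\eta)$ on $\mathcal C_\eta$, where $\epsilon_\eta\to0$ as $\eta\to0$.

Apply Theorem 5.1 with $L=\lceil\frac12N\sqrt{\mathcal J(\mu)}\rceil$. This tends to infinity and is eventually at most $T$. The $\limsup$ of the normalized risk is at most

$$
\eta+\frac{\mathcal J(\mu)+\epsilon_\eta}{2\sqrt{\mathcal J(\mu)}}+\frac{\sqrt{\mathcal J(\mu)}}2 ,
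$$

which tends to $\sqrt{\mathcal J(\mu)}$ as $\eta\to0$.

*Lower bound in (a).* Choose $\varphi\in C^1$ uniformly close to $(1-\epsilon)/(m\sqrt{\mathcal J(\mu)})$. Then $\int g\varphi^2d\mu<1$, so (5) holds for some $c_0<1$ by the law of large numbers. Also $\int g\varphi$ is close to $(1-\epsilon)\sqrt{\mathcal J(\mu)}$. Apply Proposition 6.1 and let $\epsilon\to0$.

*Part (b).* Choose $\varphi\in C^1$ uniformly close to $(1-\epsilon)/\sqrt g$. Then $\max g\varphi^2<1$, so (5) holds for every method. This gives $\mathcal R_{\mathrm{ad}}\ge\int\sqrt g$. By Cauchy–Schwarz, $\mathcal J(\mu)\ge(\int\sqrt g)^2$, with equality exactly when $m\propto\sqrt g$. Part (a) completes the proof.

*Part (c).* Choose a positive $\varphi\in C^1$ with $g\varphi^2=1/2$ on the support of $\mu$ and with $\int g\varphi$ arbitrarily large. Apply Proposition 6.1. ∎

## 7 From the entropic rule to the optimal schedule: the role of the clock

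Let $t$ be any diffusion time, with $\gamma=\sigma^{-2}(t)$ and $\mathrm{MMSE}(t)=sv(\gamma(t))>0$. In the notation of [5], $\dot{\mathrm{SNR}}=-\dot\gamma/2$ and $\dot{\mathrm{Ent}}=\dot{\mathrm{SNR}}\cdot\mathrm{MMSE}$. Changing variables in $\sqrt g\,d\gamma$ gives

$$
m^*(t)\propto\sqrt{\dot{\mathrm{SNR}}(t)\,\tfrac d{dt}\mathrm{MMSE}(t)}
=\sqrt{\dot{\mathrm{Ent}}[x_0\mid x_t]\cdot\tfrac d{dt}\log\mathrm{MMSE}(t)} .
$$

This formula defines the same measure in every clock. It agrees with the rule $m\propto\sqrt{\dot{\mathrm{Ent}}}$ of [5] if and only if $t$ is an affine function of $\log\mathrm{MMSE}$. Where the MMSE is a power of $\sigma$, this clock is log-SNR.

The squared risk is proportional to $\mathcal J(\mu)/K$. To first order, replacing $\mu^*$ by a regular schedule $\mu$ therefore multiplies the required number of steps by

$$
\frac{\mathcal J(\mu)}{\mathcal J(\mu^*)}=\int\frac{(m^*)^2}m=1+\chi^2(\mu^*\|\mu).
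$$

The penalty is asymmetric. Spending half the budget on $\mu^*$ and wasting the rest costs at most a factor of two. Starving a region where the MMSE falls can cost an arbitrarily large factor.

As an example, take the profile $v=1/(1+\gamma)$ of standard Gaussian data.

| Schedule | Density in $\gamma$ | $\mathcal J$ for large $\Gamma$ |
|---|---|---|
| ELBO weight used as a density | constant | $\sim\Gamma$ |
| Square-root entropy in the SNR clock | $\propto(1+\gamma)^{-1/2}$ | $\sim4\sqrt\Gamma$ |
| Optimal | $\propto(1+\gamma)^{-1}$ | $\log^2(1+\Gamma)$ |

## 8 Discussion

The MMSE curve determines the minimax cost of every regular training schedule. The resulting objective has the reciprocal form that [5] derived for independent learners, although we allow arbitrary coupling between noise levels. The optimum is attained with the squared denoising loss and the Euler sampler, so other losses or higher-order samplers cannot improve the leading constant.

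**Limitations.** The results are worst-case statements, and we report no experiments. A particular dataset and architecture may be learned faster and may prefer another schedule. In particular, Theorem 4.1(c) does not contradict the atomic optimizers of [5], which are tailored to one model. The hard distributions are sparse and have ambient dimension exponential in $N$. The lower bound treats the architecture as a black box. The upper bounds count the inputs on which the network is evaluated and ignore the cost of searching over parameters.

**Open problems.** Does the same constant hold when the ambient dimension is polynomial in $K$? Can an efficient sampler of the Gibbs weights attain it for useful architectures? Finally, our protocol chooses each noise level before seeing the example. It remains to determine how much can be gained by choosing it afterwards.

## Appendix A: Estimates for the Sparse Gaussian Channel

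### A.1 Proof of Lemma 6.2

The prefactor in the claimed bound has order $s/N^2$, while $\bar q=O(s/N)$. Represent all the expectations with one standard normal $G$, by writing

$$
x_i=a_i\gamma+\sqrt{a_i\gamma}\,G,\qquad\log r_i=\log\cosh x_i-\tfrac12a_i(\gamma+\rho_i).
$$

The events $|G|>N^{1/4}$ and $|\lambda_i|>\sqrt N$ contribute $O(\bar q\,e^{-c\sqrt N})=o(s/N^2)$ in total.

Fix $G$ with $|G|\le N^{1/4}$ and an integer $\lambda$ with $|\lambda|\le\sqrt N$. Suppose that $\lambda_i=\lambda$. Since $\rho_i\ge\zeta$, we have $\log\cosh x_i\ge cN$. Since $x_i\ge-CN^{3/4}$, it follows that $x_i\ge cN$. Therefore

$$
\log r_i=\Phi(\rho_i)-\log2+o(1),\qquad\Phi(\rho):=\tfrac12a(\rho)(\gamma-\rho)+\sqrt{a(\rho)\gamma}\,G .
$$

This forces $|\rho_i-\gamma|\le CN^{-1/4}$. On that neighborhood of $\gamma$,

$$
\Phi'(\rho)=-\tfrac12a(\rho)+O(N^{3/4})=-\tfrac12a(\gamma)(1+o(1)),
$$

because $a'=O(N)$ and $(\sqrt a)'=O(\sqrt N)$.

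Hence all $\rho_i$ with $\lambda_i=\lambda$ lie in an interval near $\gamma$ of length at most $(1+o(1))(2\log2)/a(\gamma)$. By (6) and the continuity of $g$ and $\varphi$,

$$
\sum_{i:\,\lambda_i=\lambda}q_i\le(1+o(1))\frac{(2\log2)\,s\,g(\gamma)}{a(\gamma)^2},
$$

uniformly in $G$, $\lambda$ and $\gamma$. Multiply by $F(\lambda)$, sum over $\lambda$, and average over $G$. ∎

### A.2 Proof of Lemma 6.3

**The MMSE curve.** The noisy coordinate $(i,w_i)$ has density $1-q_i+r_i$ with respect to $\mathbb P_0$, and $r_i\,d\mathbb P_0=q_i\,d\mathbb P_1$. Its MMSE is therefore

$$
q_ia_i-\mathbb Eb_i^2=q_ia_i\Bigl(1-\mathbb E_1\Bigl[\tanh^2(\sqrt{a_i}\,y)\frac{r_i}{1-q_i+r_i}\Bigr]\Bigr).
$$

Fix $\epsilon>0$. By (8), the factor in parentheses tends to one uniformly for $\gamma\le\rho_i-\epsilon$. For $\gamma\ge\rho_i+\epsilon$, both $r_i$ and $\sqrt{a_i}|y|$ tend to infinity in probability, so the factor tends to zero. It always lies in $[0,1]$.

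The Gaussian coordinates contribute $sv(\Gamma)(1+o(1))$. Using (6) and letting $\epsilon\to0$, we obtain

$$
s^{-1}\mathrm{mmse}_{P_w}(\gamma)=v(\Gamma)+\int_{[\gamma,\Gamma]\cap I_\zeta}g+o(1)
$$

uniformly in $\gamma$. This proves the first claim.

**The prediction error.** Fix $\gamma$, and first ignore the cap $h$. There are two kinds of error in block $i$.

The true coordinate may be unlit. This costs at most

$$
a_i\,\mathbb E_0\Bigl[\frac{r_i^2}{1-q_i+r_i};\,r_i<1\Bigr]\le2a_iq_i\,\mathbb E_1[r_i;\,r_i<1]\le a_iq_i\,\mathbb E_1[4\cdot2^{\lambda_i};\,\lambda_i<0].
$$

A wrong coordinate may be lit and accepted. At level $\lambda\ge0$, exactly $2^{n-\beta(\lambda)}-1$ wrong strings pass the prefix test. Since $b_i^2\le a_i$, these cost at most

$$
a_i\,\mathbb E_0\bigl[2^{n-\beta(\lambda_i)}-1;\,\lambda_i\ge0\bigr]\le a_iq_i\,\mathbb E_1\bigl[(2^{n-\beta(\lambda_i)}-1)2^{-\lambda_i};\,\lambda_i\ge0\bigr].
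$$

The total is at most $\sum_ia_iq_i\mathbb E_1F(\lambda_i)$, for a function $F$ that satisfies the hypothesis of Lemma 6.2 and has

$$
\sum_\lambda F(\lambda)\le4+(n+1)2^{-j}\le6 .
$$

Bound $a_i$ by $\max a$ and apply Lemma 6.2. Since $a=nN(\log2)/\varphi$, the error is at most $(C_1/n+o(1))R$, where $C_1$ depends only on $g$ and $\varphi$.

When the cap is exceeded, the error is $\sum_ib_i(Y_{\gamma,(i,w_i)})^2$. In that case, for each $i$, at least $h$ coordinates other than $(i,w_i)$ are lit. By independence and (9), this contributes at most $N^{-2}\sum_iq_ia_i=O(s/N^2)=o(R)$. Integrating over $\gamma$ proves the second claim. ∎

## Appendix B: Loss Minimization and Hellinger Error

We prove Proposition 5.2 using Jayram's chain rule ([21]; see [22, Lemma D.2]). It states that for any two laws $\mathsf P,\mathsf Q$ of a finite sequence, with successive conditional laws $\mathsf P_i,\mathsf Q_i$,

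$$
H^2(\mathsf P,\mathsf Q)\le C_H\sum_i\mathbb E_{\mathsf P}H^2\bigl(\mathsf P_i(\cdot\mid\text{past}),\mathsf Q_i(\cdot\mid\text{past})\bigr),
$$

where $C_H$ is universal. The rest adapts the standard analysis of maximum likelihood [23].

Use the notation of Step 1 in the proof of Theorem 5.1, with $\gamma\sim\mu$. Define

$$
H_f=\mathbb EH^2\bigl(p(\cdot\mid Y_\gamma),q_f(\cdot\mid Y_\gamma)\bigr),\qquad
\Lambda_f=\mathbb E\Bigl[\log\frac{q_f(D\mid Y_\gamma)}{p(D\mid Y_\gamma)}\,\Big|\,\gamma,X,Y_\gamma\Bigr].
$$

A Gaussian computation gives

$$
\Lambda_f=\mathrm{KL}\bigl(p(\cdot\mid X)\,\|\,p(\cdot\mid Y_\gamma)\bigr)-\tfrac12\Delta\|X-f\|^2 .
$$

The first term does not depend on $f$. So $\hat f$ maximizes $\sum_k\Lambda_{f,k}$, where $\Lambda_{f,k}$ is the value on the $k$-th observation.

By conditional Jensen, $\mathbb Ee^{\Lambda_f/2}\le1-H_f/2\le e^{-H_f/2}$. Consequently,

$$
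\mathbb E\max_{f\in\mathcal F}\exp\Bigl(\tfrac12\sum_k\Lambda_{f,k}+\tfrac K2H_f\Bigr)\le M .
$$

Evaluate the exponent at $\hat f$, use its maximality, and apply Jensen's inequality again. For every fixed $f\in\mathcal F$ this gives

$$
\mathbb EH_{\hat f}\le-\mathbb E\Lambda_f+\frac{2\log M}K
=\mathbb E\ell_1(f)-\int I(X;D\mid Y_\gamma)\,d\mu(\gamma)+\frac{2\log M}K .
$$

Apply the chain rule for each fixed $V$, and bound the initial term using $H^2\le\mathrm{KL}$. Then use data processing and convexity of $H^2$ to pass to the output and average over $V$. We obtain

$$
\mathbb EH^2(P_\Gamma,\hat Q)\le C_H\Bigl(\tfrac12\mathbb E[\tau_0]\,\mathrm{mmse}_P(0)+L\,\mathbb E\ell_1(f)-\frac12\int_0^\Gamma\mathrm{mmse}_P+\frac{2L\log M}K\Bigr).
$$

By the last inequality in (4) and Step 3 of the proof of Theorem 5.1, the expression in parentheses, minimized over $f$, is at most twice the right side of (2). ∎
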